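\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\ob}{\overline{\beta}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\og}{\overline{\gamma}}
\newcommand{\ug}{\underline{\gamma}}
\newcommand{\one}{\mathbf{1}}

\title{On the onset of singularities of the minimum eradication time for the SIR model with time-dependent coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how smooth the minimum eradication time of the vaccination-controlled SIR model can be. The rates are continuous, bounded and bounded away from zero, and the eradication threshold is small compared with a lower bound $\mu_0$ for the initial infectious population. We attach to the rates an explicit critical time $t^*\in[0,\infty]$. After $t^*$, immediate vaccination is optimal and the value function is a classical solution of its Hamilton--Jacobi equation. Before $t^*$, and for small $\mu_0$, immediate vaccination is not always optimal and the value function is not $C^2$. For a periodic or constant recovery rate, the value function is differentiable for every $\mu_0$ if and only if the recovery rate never exceeds the maximal vaccination rate. For a constant recovery rate above this level and small $\mu_0$, a smooth, uniformly small and short perturbation of a constant transmission rate can create infinitely many corners on a segment. It can also make an affine copy of any nonempty compact subset of $[0,1]$ the set of optimal switching times. Finally, local semiconcavity holds for Lipschitz rates and can fail for H\"older rates of any exponent less than one.
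\end{abstract}

\section{Introduction}
This paper concerns the Susceptible-Infectious-Recovered (SIR) system
\begin{equation}\label{eq:sir}
\begin{cases}
\dot S=-\beta SI-\alpha S,\\
\dot I=\beta SI-\gamma I.
\end{cases}
\end{equation}
The transmission rate $\beta$ and the recovery rate $\gamma$ are given functions of time, and the vaccination rate $\alpha\in[0,1]$ is the control. Let $u(x,y,t)$ be the least time needed to bring $I$ permanently below a threshold $\mu$, starting from $(S,I)=(x,y)$ at time $t$. Jang and Kim \cite{JK} studied $u$ for $y\ge\mu_0$, with $\mu$ small compared with $\mu_0$, as a viscosity solution to
\begin{equation}\label{eq:hj}
-\partial_tu+\beta(t)xy\,\partial_xu+x(\partial_xu)_++(\gamma(t)-\beta(t)x)y\,\partial_yu=1.
\end{equation}
Their regularity theorem asserts local semiconcavity when the rates become constant after a short time.

Semiconcavity permits corners, but does not say whether any occur. Our aim is to find how far the conclusion of that theorem can be strengthened, and how far its hypothesis can be weakened.

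The answer comes from a competition between two effects. Postponing vaccination leaves more individuals to be infected, but it also brings the outbreak forward. We compute the balance for very large outbreaks, and obtain an explicit function $\kappa$ of the rates. An exact identity then shows that $\kappa\ge0$ rules out a gain from waiting for outbreaks of every size. When $\kappa$ takes a negative value, singularities appear.

\subsection{Literature review}
For constant rates, Bolzoni, Bonacini, Soresina and Groppi \cite{BBSG} proved that an optimal control switches at most once, from $0$ to $1$. They also proved that there is no waiting if $\gamma<1$ \cite[Theorem 4]{BBSG}, and they observed numerically an abrupt change of the optimal starting time as the vaccination capacity varies. These are the closest precursors of Theorem \ref{thm:critical}. That theorem replaces their sufficient condition by a necessary and sufficient one for time-dependent rates, and proves that distinct optimal controls coexist.

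Hynd, Ikpe and Pendleton \cite{HIP} developed the viscosity theory for constant rates and proved local semiconcavity. The time-dependent problem was formulated in \cite{JK}. A numerical method for constant rates is given in \cite{KKK}. More recently, Park, Jang and Kim \cite{PJK} extended the single-switch theorem to a class of state-dependent rates and measured the gain from waiting numerically. We know of no earlier proof, even for constant rates, that the eradication time of \eqref{eq:sir} has a corner.

Several of our tools are classical. The use of upper support functions, and the link between differentiability and uniqueness of optimal controls, can be found in \cite{CS}. Initial states with two optimal controls are known in economics as Skiba points, after \cite{Sk}. Identity \eqref{eq:identity} is a Sturm comparison with the generator of an approximate scaling symmetry, a device familiar from radial elliptic equations (see \cite{Kw}).

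\subsection{Notations}
The rates $\beta:[0,\infty)\to[\ub,\ob]$ and $\gamma:[0,\infty)\to[\ug,\og]$ are continuous, and the four bounds are positive and finite. The set $\A$ of measurable controls $\alpha:[0,\infty)\to[0,1]$ carries the weak$^*$ topology. We write $\one_\sigma\in\A$ for the indicator function of $[\sigma,\infty)$.

The flow of a datum $(x,y,t,\alpha)$ is the solution $(S,I)(r)$, $r\ge t$, of \eqref{eq:sir} with $(S,I)(t)=(x,y)$. Note that we do not reset the clock at $t$. For $y>\mu$, the two eradication times of \cite{JK} are
\begin{align*}
\overline u(x,y,t)&:=\inf_{\alpha\in\A}\ \sup\{r\ge t: I(r)\ge\mu\}-t,\\
\underline u(x,y,t)&:=\inf_{\alpha\in\A}\ \inf\{r\ge t: I\le\mu\text{ on }[r,\infty)\}-t.
\end{align*}
We put $\Omega:=(0,\infty)\times(\mu_0,\infty)$ and \emph{assume throughout} that
\begin{equation}\label{eq:small}
\log\frac{\mu_0}{\mu}\ \ge\ \frac{2\,\ob^2\,\og^2}{\ub^2\,\ug}.
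\end{equation}
This is an explicit form of the smallness assumption in \cite{JK}; we have not tried to optimize the constant. By Lemma \ref{lem:basic} below, $u:=\overline u=\underline u$ is then well defined in $\Omega\times(0,\infty)$.

A control is called \emph{optimal} if it minimizes the first time $T^\alpha$ at which $I=\mu$. By the same lemma, such a control attains both infima above, and the minimum of $T^\alpha$ is $t+u$. Two optimal controls are counted as one if they agree a.e.\ on $[t,t+u]$.

The phrase \emph{for all small $\mu_0$} means: for all $\mu_0$ below some positive constant, and for all $\mu$ satisfying \eqref{eq:small}. A function $f$ is \emph{locally semiconcave} if, on each compact convex subset of its domain, $f-C|\cdot|^2$ is concave for some $C$. The subscripts $s$ and $i$ denote derivatives in $s=\log x$ and $i=\log y$, so that $f_s=x\partial_xf$ and $f_i=y\partial_yf$.

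\subsection{Main results}
For $0\le\sigma\le r$, let
\[
m(\sigma,r):=\int_\sigma^r\beta(v)e^{r-v}\,dv,\qquad
\kappa(\sigma,r):=\beta(r)-(\gamma(r)-1)\,m(\sigma,r).
\]
We define the \emph{critical time} by
\[
t^*:=\inf\{\sigma\ge0:\ \kappa(\sigma,r)\ge0\text{ for all }r\ge\sigma\}\in[0,\infty].
\]
If $\kappa(\sigma,r)<0$, then $r>\sigma$ and $\gamma(r)>1$. The inequality therefore persists when $\sigma$ is decreased, or slightly increased. Hence the set in the definition is exactly $[t^*,\infty)$.

\begin{thm}\label{thm:critical}
Let $t>0$.
\begin{enumerate}
\item[(i)] If $t\ge t^*$, then $\alpha\equiv1$ is the only optimal control for $(x,y,t)$, for every $(x,y)\in\Omega$. In $\Omega\times(t^*,\infty)$, the function $u$ is a $C^1$ solution to \eqref{eq:hj}, and it is $C^{k+1}$ if the rates are $C^k$.
\item[(ii)] If $t<t^*$, there is a point $(x,y)$ such that, for all small $\mu_0$, the control $\alpha\equiv1$ is not optimal for $(x,y,t)$. Moreover, given an open interval $\mathcal J\subset(0,\infty)$ containing $t$, we have $u\notin C^2(\Omega\times\mathcal J)$ for all small $\mu_0$.
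\item[(iii)] If $t<t^*$ and $\int_t^{t^*}\beta>\ob$, then for all small $\mu_0$, the set of $(x,y)\in\Omega$ for which $(x,y,t)$ has at least two optimal controls has positive one-dimensional Hausdorff measure. The function $u(\cdot,\cdot,t)$ is differentiable at no point of this set.
\end{enumerate}
\end{thm}

Thus $t^*$ is the exact threshold for the optimality of immediate vaccination and, when the rates are smooth, for the smoothness of $u$. For example, if $\beta\equiv\ob$ and $\gamma(r)=1+Ae^{-r}$ with $A>0$, then $t^*=(\log A)_+$, and corners occur for $t<t^*-1$. When $0<t^*<\infty$, we do not decide whether $u$ is differentiable in the remaining time window, whose length is at most $\ob/\ub$.

For seasonal models there is no such window. Indeed, $t^*=0$ if $\gamma\le1$. On the other hand, $t^*=\infty$ if $\limsup_{r\to\infty}\gamma(r)>1$, because $m(\sigma,r)\to\infty$ as $r\to\infty$. This gives the following dichotomy, in which $\beta$ plays no role.

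\begin{cor}\label{cor:periodic}
Suppose that $\gamma$ is periodic or constant. If $\max\gamma\le1$, then $u\in C^1(\Omega\times(0,\infty))$. If $\max\gamma>1$, then for each $t>0$ and all small $\mu_0$, the function $u(\cdot,\cdot,t)$ fails to be differentiable on a set of positive one-dimensional Hausdorff measure.
\end{cor}

In particular, semiconcavity in \cite{HIP,JK} cannot be upgraded to differentiability for any constant recovery rate above $1$. The next result shows that a slight dependence on time can make the singularities much more complicated.

\begin{thm}\label{thm:prescribed}
Let $\gamma\equiv\gamma_0>1$ and $\ub<\beta_0<\ob$. The following holds for all small $\mu_0$. Given a nonempty compact set $K\subset[0,1]$, there is $C>0$ such that for every sufficiently small $\ell>0$ there are a point $(x_0,y_0)\in\Omega$ and a rate $\beta\in C^\infty([0,\infty))$ with
\[
|\beta-\beta_0|\le C\ell,\qquad \beta\equiv\beta_0\ \text{ on }[5\ell,\infty),
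\]
for which the optimal controls for $(x_0,y_0,\ell)$ are exactly the controls $\one_\sigma$ with $\sigma\in2\ell+\ell K$.

For $K=\{0\}$, one can arrange in addition that $x\mapsto u(x,y_0,\ell)$ is not differentiable at any point of a strictly decreasing sequence $x_n\to x_0$.
\end{thm}

These rates become constant after an arbitrarily short time, so they satisfy the hypothesis of \cite[Theorem 3]{JK}. Our last result concerns that hypothesis. Put
\[
T_0:=\frac1{\og}\log\frac{\mu_0}{\mu}.
\]

\begin{thm}\label{thm:semiconcave}
\begin{enumerate}
\item[(i)] If the rates are locally Lipschitz on $(0,\infty)$, then $u$ is locally semiconcave in $\Omega\times(0,\infty)$. If they are locally Lipschitz on $(T_0,\infty)$, then $u(\cdot,\cdot,t)$ is locally semiconcave in $\Omega$ for each $t>0$.
\item[(ii)] Let $\ug<\og$, $\rho\in(0,1)$ and $r_0>0$. Let $\beta$ be constant, and let
\[
\gamma(r)=\min\{\og,\ \og-\delta+|r-r_0|^\rho\}
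\]
with $\delta>0$ sufficiently small. Then $u$ is not locally semiconcave in $\Omega\times(0,\infty)$. If $r_0>T_0$, then $u(\cdot,\cdot,t)$ is not locally semiconcave in $\Omega$ for small $t>0$.
\end{enumerate}
\end{thm}

In \cite[Theorem 3]{JK}, the rates are continuous, and constant after $T_0/2$. For semiconcavity in $(x,y)$, this time can therefore be doubled, and no larger time works if $\ug<\og$. Taking $r_0<T_0/2$ shows that the assertion there about the time variable, understood with a linear modulus, needs more than continuity of the rates.

\subsection*{Organization of the paper.}
Section \ref{sec:optimal} collects the facts about optimal controls that we need. Theorem \ref{thm:critical} is proved in Section \ref{sec:critical}. Section \ref{sec:further} contains the construction for Theorem \ref{thm:prescribed} and the proof of Theorem \ref{thm:semiconcave}.

\section{Properties of optimal controls}\label{sec:optimal}
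We first reduce the problem to a first hitting time. We then record the maximum principle and its relation to the gradient of $u$.

\subsection{Crossing of the threshold}
Every flow satisfies $\frac{d}{dr}(S+I)\le-\ug I$. Hence
\begin{equation}\label{eq:apriori}
S+I\le x+y,\qquad T^\alpha\le t+\frac{x+y}{\ug\mu}.
\end{equation}
The set $\A$ is sequentially compact. If initial data converge and controls converge weak$^*$, then the flows converge locally uniformly \cite[Proposition 1]{JK}.

The equality $\overline u=\underline u$ for small $\mu$ is part of \cite[Theorem 2]{JK}. We include a proof because we need the uniform bound in (b).

\begin{lem}\label{lem:basic}
For $(x,y,t)\in\Omega\times(0,\infty)$, the minimum $T:=\min_\alpha T^\alpha$ is attained, and $\overline u=\underline u=T-t$. The flow of every optimal control satisfies:
\begin{enumerate}
\item[(a)] $I(T)\le\tilde I(T)$ for the flow $(\tilde S,\tilde I)$ of any other control;
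\item[(b)] $\beta S-\gamma\le-\ug/2$ on $[T,\infty)$, and in particular $I<\mu$ on $(T,\infty)$.
\end{enumerate}
The function $u$ is continuous. If initial data converge in $\Omega\times(0,\infty)$, then every weak$^*$ limit of corresponding optimal controls is optimal.
\end{lem}
\begin{proof}
By the convergence of flows, $T^\alpha$ is lower semicontinuous in $(x,y,t,\alpha)$. So the minimum is attained, and $T$ is lower semicontinuous. Part (a) holds because $I(T)=\mu$ and no flow reaches $\mu$ before $T$.

For (b), let $t_1$ be the last time in $[t,T]$ with $I(t_1)=\mu_0$. Then $\dot I(t_1)\le0$, so $S(t_1)\le\og/\ub$. Also $T-t_1\ge T_0$, since $\dot I\ge-\og I$. Apply (a) to the control that equals $\alpha$ before $t_1$ and $1$ afterward. Its flow satisfies $\tilde S(r)\le S(t_1)e^{t_1-r}$ for $r\ge t_1$, and so
\[
\ub\,S(T)\,T_0\le\int_{t_1}^T\beta S\le\int_{t_1}^T\beta\tilde S\le\ob\,\og/\ub .
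\]
By \eqref{eq:small}, $\ob S(T)\le\ug/2$. Since $S$ decreases, (b) follows.

From (b) we get $\overline u\le T-t\le\underline u\le\overline u$. The inequality $I(T+\varepsilon)<\mu$ persists for nearby data with the same control, so $T$ is upper semicontinuous. The last assertion follows from the continuity of $T$ and the lower semicontinuity of $T^\alpha$.
\end{proof}

\subsection{The adjoint system}
In logarithmic variables, \eqref{eq:sir} reads
\[
\frac{d}{dr}\log S=-\beta I-\alpha,\qquad \frac{d}{dr}\log I=\beta S-\gamma.
\]
Given a flow and a time $T>t$, let $(p,q)$ solve
\begin{equation}\label{eq:adjoint}
\dot p=-\beta Sq,\qquad\dot q=\beta Ip,\qquad(p,q)(T)=(0,1).
\end{equation}
This is the adjoint of the linearized system. Thus, if $(\log x,\log y,\alpha)$ is varied in a direction $(\zeta,\eta,\omega)$, the first variation of $\log I(T)$ is
\begin{equation}\label{eq:variation}
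p(t)\zeta+q(t)\eta-\int_t^Tp\,\omega\,dr.
\end{equation}
The pair $(p,q)$ never vanishes. Hence the zeros of $p$ in $[t,T]$ are simple and finite in number. Also, $p>0$ immediately before $T$.

\begin{lem}\label{lem:pmp}
Fix $x,y>0$ and $T>t$.
\begin{enumerate}
\item[(i)] If $\alpha$ minimizes $I(T)$, then a.e.\ on $[t,T]$ we have $\alpha=1$ where $p>0$, and $\alpha=0$ where $p<0$.
\item[(ii)] Suppose that $\alpha$ minimizes $I(T)$, or that $\alpha\equiv1$. If $\ob^2xy\,e^{\ob x}<\ug$, then $p>0$ and $q>0$ on $[t,T)$.
\end{enumerate}
\end{lem}
\begin{proof}
By \eqref{eq:variation}, a minimizer satisfies $\int_t^Tp(\tilde\alpha-\alpha)\le0$ for all $\tilde\alpha\in\A$. This is (i).

For (ii), note that $\int_t^T\beta S\le\ob x$ when $\alpha\equiv1$, and hence also for a minimizer. Therefore $I(r)\le ye^{\ob x-\ug(r-t)}$ on $[t,T]$. On any interval ending at $T$ on which $q>0$, the system \eqref{eq:adjoint} gives in turn $p\ge0$, $q\le1$, $p\le\ob x$, and
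\[
q\ge1-\ob x\int_t^T\beta I\ge1-\ob^2xy\,e^{\ob x}/\ug>0.
\]
So $q>0$ on all of $[t,T]$, and then $p>0$ on $[t,T)$.
\end{proof}

\subsection{Upper support functions}\label{subsec:support}
Let $\alpha$ be optimal for $(x_0,y_0,t_0)\in\Omega\times(0,\infty)$. By Lemmas \ref{lem:basic}(a) and \ref{lem:pmp}(i), it equals a constant $a\in\{0,1\}$ immediately after $t_0$. We redefine it to be $a$ before $t_0$ and $1$ after $T^\alpha$, and then keep it fixed.

By Lemma \ref{lem:basic}(b) and the implicit function theorem, the equation $I(T)=\mu$ defines a $C^1$ function $T=t+w(x,y,t)$ near $(x_0,y_0,t_0)$. We have $w\ge u$, with equality at $(x_0,y_0,t_0)$. Writing $\nu:=\gamma(T)-\beta(T)S(T)>0$, we obtain
\begin{equation}\label{eq:gradient}
w_s=\frac{p(t)}{\nu},\qquad w_i=\frac{q(t)}{\nu},\qquad
1+\partial_tw=(\beta(t)y+a)w_s+(\gamma(t)-\beta(t)x)w_i .
\end{equation}
Here $S,p,q$ belong to the flow of $(x,y,t,\alpha)$. The first two formulas follow from \eqref{eq:variation}. The third says that $t+w$ is constant along the flow. At $(x_0,y_0,t_0)$ we have $aw_s=(w_s)_+$, so $u$ satisfies \eqref{eq:hj} wherever it is differentiable.

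\begin{lem}\label{lem:unique}
If $u(\cdot,\cdot,t)$ is differentiable at $(x,y)\in\Omega$, then the optimal control for $(x,y,t)$ is unique, and $(u_s,u_i)=(p(t),q(t))/\nu$ there.
\end{lem}
\begin{proof}
The formula holds for every optimal control, because $w$ touches $u$ from above. So two optimal controls give the same value of $(S,I,p/\nu,q/\nu)$ at time $t$. Suppose that these quadruples agree up to a time $r<T$. Immediately after $r$, the sign of $p$ is that of $p(r)$ if $p(r)\neq0$, and that of $-q(r)$ otherwise. By Lemma \ref{lem:pmp}(i), the two controls, and hence the two quadruples, agree a little beyond $r$. They therefore agree on $[t,T]$.
\end{proof}

\section{The critical time $t^*$}\label{sec:critical}
In this section we prove Theorem \ref{thm:critical}.

\subsection{A classical solution after $t^*$}
\begin{prop}\label{prop:immediate}
Let $x,y>0$ and $T>t\ge t^*$. Then $\alpha\equiv1$ is the only control on $[t,T]$ that minimizes $I(T)$.
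\end{prop}
\begin{proof}
A minimizer $\alpha$ exists by compactness. Suppose that its function $p$ has a zero in $[t,T)$, and let $\sigma$ be the last one. Then $p>0$ and $\alpha=1$ on $(\sigma,T)$. Write $m=m(\sigma,r)$ and $\kappa=\kappa(\sigma,r)$. Since $\partial_rm=\beta+m$, on this interval we have
\[
\frac{d}{dr}(mS)=\beta S\,(1-mI),\qquad
\frac{d}{dr}(1-mI)=-\beta I\,(mS)-\kappa I .
\]
Together with \eqref{eq:adjoint}, this gives $\frac{d}{dr}\big[(1-mI)p+mSq\big]=-\kappa Ip$. As $m(\sigma,\sigma)=0$, integration yields
\begin{equation}\label{eq:identity}
p(\sigma)=m(\sigma,T)S(T)+\int_\sigma^T\kappa(\sigma,r)I(r)p(r)\,dr.
\end{equation}
The right side is positive because $\sigma\ge t^*$. This contradicts $p(\sigma)=0$. Hence $p>0$ on $[t,T)$, and $\alpha=1$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}(i)]
The first assertion follows from Lemma \ref{lem:basic}(a) and Proposition \ref{prop:immediate}. If the rates are $C^k$, $k\ge0$, then the vector field of \eqref{eq:sir} with $\alpha\equiv1$ is $C^k$, and so are all its derivatives in $(S,I)$. Its flow is therefore $C^{k+1}$ in $(x,y,t,r)$. The continuous function $T=t+u$ solves $I(T)=\mu$ for this flow, and $\dot I(T)<0$ by Lemma \ref{lem:basic}(b). The implicit function theorem shows that $u$ is $C^{k+1}$.
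\end{proof}

\begin{rem}
Proposition \ref{prop:immediate} does not involve $\mu$. So for $t\ge t^*$, immediate vaccination attains both $\overline u$ and $\underline u$ even without \eqref{eq:small}.
\end{rem}

\subsection{Large outbreaks}
For the rest of this section, fix times $0<t<t'<t^*$. Choose $\tau>t'$ with $\kappa(t',\tau)<0$, so that
\begin{equation}\label{eq:negative}
\kappa(\sigma,\tau)<0\qquad\text{for all }\sigma\in[t,t'].
\end{equation}
Put $b:=\tau+1$. We consider flows starting at time $t$ with $x$ large and $0<y\le x$, and we set
\[
N:=S+I,\qquad L:=\log\frac IS,\qquad\lambda:=\frac1x\log\frac xy .
\]
Then $L(t)=-\lambda x$, and
\begin{equation}\label{eq:NL}
\dot L=\beta N+\alpha-\gamma,\qquad
\frac{d}{dr}\log N=-\alpha\frac SN-\gamma\frac IN .
\end{equation}
Consequently, there are $c,C>0$ such that, for all large $x$ and all controls,
\begin{equation}\label{eq:fast}
cx\le N\le2x,\qquad cx\le\dot L\le Cx\qquad\text{a.e.\ on }[t,b].
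\end{equation}
So $I/N$ passes from nearly $0$ to nearly $1$ in a time of order $1/x$, around the zero of $L$. We think of this zero as the time of the outbreak. For $\theta\ge t$, define
\[
\Lambda^\alpha(\theta):=\int_t^\theta\beta(r)\exp\Big(-\int_t^r\alpha\Big)dr,\qquad
\Phi^\alpha(\theta):=\int_t^\theta(\gamma-\alpha)\,dr .
\]
The first quantity locates the outbreak, and the second measures its cost.

\begin{lem}\label{lem:limit}
Let $x_n\to\infty$, $0<y_n\le x_n$, $\alpha_n\to\alpha$ weak$^*$, and $\theta\in(t,b)$. The following are equivalent:
\begin{enumerate}
\item[(a)] for large $n$, $L_n$ has a zero $\theta_n\in[t,b]$, and $\theta_n\to\theta$;
\item[(b)] $\lambda_n\to\Lambda^\alpha(\theta)$.
\end{enumerate}
If they hold, then $S_n(b)\to0$ and
\begin{equation}\label{eq:cost}
\log I_n(b)=\log x_n-\int_t^b\gamma+\Phi^\alpha(\theta)+o(1).
\end{equation}
\end{lem}
\begin{proof}
Let $\theta_n$ be the zero of $L_n$ in $[t,b]$, or $\theta_n=b$ if there is none. In both cases $L_n(\theta_n)\le0$. Suppose that $\theta_n\to\theta'\in(t,b]$ along a subsequence. By \eqref{eq:fast}, $I_n/N_n\to0$ pointwise on $[t,\theta')$; in particular $y_n/x_n\to0$. By \eqref{eq:NL}, $N_n(r)/x_n\to\exp(-\int_t^r\alpha)$ for $r<\theta'$. Integrating the equation for $L_n$, we get
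\begin{equation}\label{eq:locate}
L_n(\theta_n)/x_n=-\lambda_n+\Lambda^\alpha(\theta')+o(1).
\end{equation}
This proves that (a) implies (b).

Assume (b), and let $\theta'$ be any limit point of $\theta_n$. We have $\theta'>t$, because $\dot L_n\le Cx_n$ and $\Lambda^\alpha(\theta)>0$. Since $\Lambda^\alpha$ is strictly increasing, \eqref{eq:locate} gives $\theta'\le\theta<b$. So $L_n(\theta_n)=0$ for large $n$ in the subsequence, and \eqref{eq:locate} gives $\theta'=\theta$. This proves (a).

Finally, under (a), $I_n/N_n$ tends to $0$ on $[t,\theta)$ and to $1$ on $(\theta,b]$. Integrating the equation for $\log N_n$ gives \eqref{eq:cost}. Moreover, $S_n(b)\le2x_ne^{-cx_n(b-\theta_n)}\to0$.
\end{proof}

We also note that, for large $x$ and $\mu_0\le1$, the flow of an optimal control satisfies
\begin{equation}\label{eq:late}
L(\tau)\ge0\quad\Longrightarrow\quad I>1\text{ on }[\tau,b]\ \text{ and }\ T>b .
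\end{equation}
Indeed, $L(\tau)\ge0$ gives $I\ge N/2\ge cx/2$ on $[\tau,b]$, whereas $I\le\mu$ from time $T$ on.

The next proposition says that an optimal outbreak at time $\tau$ must be preceded by a wait.

\begin{prop}\label{prop:wait}
There is $X$, independent of $\mu_0\le1$ and $\mu$, with the following property. Let $x\ge X$ and $\mu_0<y\le x$, and let $\alpha$ be optimal for $(x,y,t)$ with $L(\tau)=0$. Then
\[
\int_t^{t'}\alpha<t'-t\qquad\text{and}\qquad\lambda>\int_t^{t'}\beta .
\]
\end{prop}
\begin{proof}
Take any sequence of such data with $x_n\to\infty$ and $\alpha_n\to\alpha$ weak$^*$; the thresholds may depend on $n$. By Lemma \ref{lem:limit}, $\lambda_n\to\Lambda^\alpha(\tau)$. It suffices to prove that $\alpha=0$ a.e.\ on $[t,t']$, since both inequalities then hold for large $n$. Suppose instead that $\int_t^{t'}\alpha>0$.

\medskip
\textbf{Step 1}: The limiting minimization problem.
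\medskip

We claim that, for $t\le\sigma<\theta<b$,
\begin{equation}\label{eq:limitproblem}
\Lambda^{\one_\sigma}(\theta)=\Lambda^\alpha(\tau)\quad\Longrightarrow\quad
\Phi^\alpha(\tau)\le\Phi^{\one_\sigma}(\theta).
\end{equation}
Let $(\tilde S_n,\tilde I_n)$ be the flow of $(x_n,y_n,t,\one_\sigma)$. We have $T_n>b$ by \eqref{eq:late}, and $I_n(T_n)\le\tilde I_n(T_n)$ by Lemma \ref{lem:basic}(a). Hence
\[
\log I_n(b)\le\log\tilde I_n(b)+\int_b^{T_n}\beta\tilde S_n\le\log\tilde I_n(b)+\ob\,\tilde S_n(b).
\]
Applying Lemma \ref{lem:limit} to both flows proves \eqref{eq:limitproblem}.

\medskip
\textbf{Step 2}: The limit control has a single switch.
\medskip

Let $\sigma_1:=\tau-\int_t^\tau\alpha\in[t,\tau)$. For $r\in[t,\tau]$, we have $(r-\sigma_1)_+\le\int_t^r\alpha\le r-t$. Therefore
\[
\Lambda^{\one_t}(\tau)\le\Lambda^\alpha(\tau)\le\Lambda^{\one_{\sigma_1}}(\tau),
\]
and the second inequality is strict unless $\alpha=\one_{\sigma_1}$ a.e.\ on $[t,\tau]$. If it were strict, there would be $\sigma\in[t,\sigma_1)$ with $\Lambda^{\one_\sigma}(\tau)=\Lambda^\alpha(\tau)$. But $\Phi^{\one_\sigma}(\tau)=\Phi^\alpha(\tau)-(\sigma_1-\sigma)$, contrary to \eqref{eq:limitproblem}. So $\alpha=\one_{\sigma_1}$ a.e.\ on $[t,\tau]$. Since $\int_t^{t'}\alpha>0$, we have $\sigma_1<t'$.

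\medskip
\textbf{Step 3}: A later switch is better.
\medskip

Direct differentiation gives
\[
\partial_\sigma\Lambda^{\one_\sigma}(\theta)=e^{\sigma-\theta}m(\sigma,\theta),\qquad
\partial_\theta\Lambda^{\one_\sigma}(\theta)=e^{\sigma-\theta}\beta(\theta).
\]
So, for $\sigma\ge\sigma_1$ close to $\sigma_1$, the equation $\Lambda^{\one_\sigma}(\theta)=\Lambda^\alpha(\tau)$ has a $C^1$ solution $\theta(\sigma)$, with $\theta(\sigma_1)=\tau$ and $\theta'(\sigma_1)=-m(\sigma_1,\tau)/\beta(\tau)$. Since $\Phi^{\one_\sigma}(\theta)=\int_t^\theta\gamma-\theta+\sigma$, we obtain from \eqref{eq:negative} that
\[
\frac{d}{d\sigma}\Phi^{\one_\sigma}(\theta(\sigma))\Big|_{\sigma=\sigma_1}
=1-(\gamma(\tau)-1)\frac{m(\sigma_1,\tau)}{\beta(\tau)}
=\frac{\kappa(\sigma_1,\tau)}{\beta(\tau)}<0 .
\]
This contradicts \eqref{eq:limitproblem}.
\end{proof}

\subsection{Singularities before $t^*$}
If $y=x$, the outbreak is already under way. If $y$ is extremely small, an optimal control avoids an outbreak before $\tau$. In between, the optimal outbreak time must either pass through $\tau$ or jump over it.

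\begin{lem}\label{lem:alternative}
Let $\lambda_1>\ob$, and let $x$ be sufficiently large. If $\mu_0<xe^{-\lambda_1x}$, then there is $y\in[xe^{-\lambda_1x},x]$ such that either
\begin{enumerate}
\item[(A)] $(x,y,t)$ has at least two optimal controls, or
\item[(B)] $(x,y,t)$ has an optimal control with $L(\tau)=0$.
\end{enumerate}
\end{lem}
\begin{proof}
For large $x$, the assumption implies $\mu_0\le1$. Let $F_\pm$ be the set of $\lambda\in[0,\lambda_1]$ such that some optimal control for $(x,xe^{-\lambda x},t)$ has $\pm L(\tau)\ge0$. By Lemma \ref{lem:basic}, these two sets are closed and cover $[0,\lambda_1]$. By \eqref{eq:fast}, $0\in F_+$.

We claim that $\lambda_1\notin F_+$. The function $r\mapsto\log I(r)+\int_t^r\gamma$ is increasing along every flow. For an optimal control with $L(\tau)\ge0$, it is positive at $r=T$ by \eqref{eq:late}. For $\lambda=\lambda_1$ and the control $\alpha\equiv1$, it never exceeds
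\[
\log x-\lambda_1x+\ob x,
\]
which is negative for large $x$. The claim now follows from Lemma \ref{lem:basic}(a).

Thus $F_-$ is also nonempty, and by connectedness there is $\lambda\in F_+\cap F_-$. If (B) fails for this $\lambda$, then two optimal controls give opposite signs to $L(\tau)$. They differ on $[t,\tau]$, and $\tau<T$ by \eqref{eq:late}. This is (A).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}(iii)]
Choose $t'\in(t,t^*)$ so that $\lambda_1:=\int_t^{t'}\beta>\ob$. Proposition \ref{prop:wait} then excludes (B) for large $x$. Hence there is $X$ such that, for all small $\mu_0$, every $x\in[X,X+1]$ has some $y>\mu_0$ satisfying (A). The projection of the set in the theorem onto the $x$-axis thus contains an interval, so the set has positive one-dimensional Hausdorff measure. The last assertion follows from Lemma \ref{lem:unique}.
\end{proof}

For part (ii), we show that a $C^2$ value function cannot meet the corner of the Hamiltonian.

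\begin{lem}\label{lem:C2}
If $u\in C^2(\Omega\times\mathcal J)$ for an open interval $\mathcal J\subset(0,\infty)$, then $u_s>0$ in $\Omega\times\mathcal J$.
\end{lem}
\begin{proof}
Equation \eqref{eq:hj} reads
\[
(u_s)_+=1+\partial_tu-\beta yu_s-(\gamma-\beta x)u_i .
\]
At each fixed time, the right side is $C^1$ in $(s,i)$. Hence $u_{ss}=u_{si}=0$ at every zero of $u_s$. Differentiating the equation in $s$ at such a point gives $\partial_tu_s=-\beta xu_i$. This is nonzero, because $(u_s,u_i)\ne(0,0)$ by Lemma \ref{lem:unique}.

So the zero set of $u_s$ is locally a $C^1$ graph over the variables $(s,i)$. The gradient of this graph is $-(u_{ss},u_{si})/\partial_tu_s=0$. Consequently, at each fixed time, the zero set of $u_s$ is open in $\Omega$. It is also closed, and $u_s>0$ for fixed $y$ and small $x$ by Lemmas \ref{lem:pmp}(ii) and \ref{lem:unique}. Since $\Omega$ is connected, $u_s>0$ everywhere.
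\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:critical}(ii)]
Fix a large $x$, and consider the control $\alpha\equiv1$. If $y=x$, then $L(\tau)>0$. If $y$ is small, then $L(\tau)<0$, because $I(\tau)\le ye^{\ob x}$ and $N(\tau)\ge cx$. So $L(\tau)=0$ for some $y\in(0,x)$, which does not depend on the thresholds. By Proposition \ref{prop:wait}, $\alpha\equiv1$ is not optimal for $(x,y,t)$ whenever $\mu_0<\min\{1,y\}$.

For the second assertion, choose $t'\in\mathcal J\cap(t,t^*)$ and $\lambda_1>\ob$. Fix a large $x$, and let $\mu_0<xe^{-\lambda_1x}$. Suppose that $u\in C^2(\Omega\times\mathcal J)$. Lemma \ref{lem:unique} excludes (A), so there is an optimal control $\alpha$ as in (B).

On $[t,\tau]$, its flow has $S\ge N/2\ge cx/2>\og/\ub$. So $I$ increases there, and the flow stays in $\Omega$. For each $r\in[t,t']$, the control $\alpha$ is optimal for $(S(r),I(r),r)$, with the same adjoint pair. Lemmas \ref{lem:unique} and \ref{lem:C2} give $p(r)>0$. Hence $\alpha=1$ a.e.\ on $[t,t']$, contrary to Proposition \ref{prop:wait}.
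\end{proof}

\section{Further properties of $u$}\label{sec:further}
\subsection{Prescribed singularities}
In this subsection, $\gamma\equiv\gamma_0>1$ and $\ub<\beta_0<\ob$. We write $z=(x,y)$ and $x_c:=\gamma_0/\beta_0$. We first check that the single-switch theorem of \cite{BBSG} survives a short perturbation.

\begin{lem}\label{lem:single}
Let $U\subset\Omega$ be compact, and let $\ell>0$ be sufficiently small. If $\beta\equiv\beta_0$ on $[5\ell,\infty)$ and $z\in U$, then every optimal control for $(z,\ell)$ is $\one_\sigma$ for some $\sigma\in[\ell,T)$.
\end{lem}
\begin{proof}
By \eqref{eq:apriori} and \eqref{eq:adjoint}, the quantities $T,S,I,p,q$ are bounded independently of $\ell\le1$ and $\beta$. So
\[
H:=-\beta_0Ip-p_++(\beta_0S-\gamma_0)q
\]
has a uniform Lipschitz constant on $[\ell,T]$. Using $\frac{d}{dr}p_+=\alpha\dot p$ a.e., one checks that $\dot H=0$ a.e.\ where $\beta=\beta_0$. Since $H(T)\le-\ug/2$, we have $H<0$ on $[\ell,T]$ for small $\ell$.

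Suppose that $p$ has at least two zeros in $[\ell,T)$, and let $\sigma'<\sigma$ be the last two. Then $\dot p(\sigma')<0<\dot p(\sigma)$, so $q(\sigma)<0<q(\sigma')$. From $H<0$ we get $S(\sigma')<x_c<S(\sigma)$. This is impossible, because $S$ decreases. Lemma \ref{lem:pmp}(i) completes the proof.
\end{proof}

It therefore suffices to shape the eradication time as a function of the switching time. Let $V^\beta(z,r)$ be the time at which $I$ reaches $\mu$ when full vaccination starts from the state $z$ at time $r$. It is constant along the flow with $\alpha\equiv1$, so
\begin{equation}\label{eq:V}
\partial_rV^\beta=(\beta y+1)V^\beta_s+(\gamma_0-\beta x)V^\beta_i .
\end{equation}
We shall use $V^\beta$ only where it and its $z$-derivatives are $C^1$. Let $z(r)=(S,I)(r)$ be a flow with $\alpha\equiv0$ that has not yet reached $I=\mu$. Then $J(r):=V^\beta(z(r),r)$ is the hitting time for the control $\one_r$. From \eqref{eq:V} and its derivative in $s$, we obtain
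\begin{equation}\label{eq:J}
J'(r)=V^\beta_s,\qquad J''(r)=V^\beta_{ss}-\beta(r)\,S\,V^\beta_i ,
\end{equation}
where the right sides are evaluated at $(z(r),r)$. Our plan is to prescribe $J$ and solve the second equation for $\beta$.

\begin{proof}[Proof of Theorem \ref{thm:prescribed}]
There are four steps.

\medskip
\textbf{Step 1}: A degenerate point for the constant rate.
\medskip

Let $\beta\equiv\beta_0$, so that $V^{\beta_0}(z,r)=r+W(z)$. For constant rates, $I$ crosses $\mu$ exactly once, with $\dot I<0$ (see \cite[Corollary 2.3]{HIP}). So $W$ is real analytic on $(0,\infty)\times(\mu,\infty)$. As in \eqref{eq:gradient}, $(W_s,W_i)$ is a positive multiple of the adjoint pair for $\alpha\equiv1$. By \eqref{eq:V},
\begin{equation}\label{eq:Wzero}
W_s=0\quad\Longrightarrow\quad(\gamma_0-\beta_0x)W_i=1 .
\end{equation}
Let $Z:=\{W_s\le0\}$. We make three observations.

First, $x>x_c$ on $Z$. Indeed, for the flow with $\alpha\equiv1$ from a point of $Z$, the function $p$ has a last zero $\sigma<T$, and $q(\sigma)<0$. By \eqref{eq:Wzero}, $x\ge S(\sigma)>x_c$.

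Second, consider the function $E(x,y):=x+y-x_c\log x$, which is conserved when $\alpha\equiv0$. Here $t^*=\infty$. So Theorem \ref{thm:critical}(ii) gives a point $\hat z$, independent of the thresholds, at which $\alpha\equiv1$ is not optimal. By Lemma \ref{lem:single} and time invariance, a single later switch does better. By \eqref{eq:J}, the uncontrolled orbit of $\hat z$ meets $Z$. Thus $Z_1:=Z\cap\{E\le E(\hat z)\}$ is nonempty.

Third, the set $\{E\le E(\hat z)\}$ is bounded. By Lemma \ref{lem:pmp}(ii), there is $y_1>0$, independent of the thresholds, such that $y\ge y_1$ on $Z_1$. We take $\mu_0<y_1$. Then $Z_1$ is a compact subset of $\Omega$. From now on, $\mu_0$ and $\mu$ are fixed.

Let $z_*=(x_*,y_*)$ minimize $E$ on $Z_1$. Then $W_s>0$ where $E<E(z_*)$. As $\partial_yE=1$, it follows that $W_s\ge0$ where $E=E(z_*)$. In particular, $W_s(z_*)=0$.

Let $z^0(v)$ be the uncontrolled orbit with $z^0(0)=z_*$. Define $j(v):=v+W(z^0(v))$, from a small negative time until the orbit reaches $y=\mu$. By \eqref{eq:J}, $j'\ge0$ and $j'(0)=0$. The orbit enters $\{x\le x_c\}$ before reaching $y=\mu$, and $j'>0$ there. Since $j$ is analytic, we conclude that
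\begin{equation}\label{eq:j}
j\text{ is strictly increasing},\qquad j'(0)=j''(0)=0 .
\end{equation}
Set $P_*:=W_{ss}(z_*)$ and $Q_*:=x_*W_i(z_*)$. Then \eqref{eq:Wzero}, \eqref{eq:J} and \eqref{eq:j} give
\begin{equation}\label{eq:PQ}
Q_*<0,\qquad P_*=\beta_0Q_*<0 .
\end{equation}

\medskip
\textbf{Step 2}: The target function.
\medskip

Choose $g\in C^\infty(\mathbb R)$ with $g\ge0$ and $g^{-1}(0)=2+K$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,4]$ and $1$ on $[5,\infty)$. Put $J^0(r):=6\ell+j(r-6\ell)$ and $h_0:=J^0(4\ell)$. For $r\in[0,6\ell]$, let
\[
h(r):=h_0+\chi(r/\ell)\big(J^0(r)-h_0\big)+\big(1-\chi(r/\ell)\big)\,\ell^3g(r/\ell).
\]
Then $h=J^0$ on $[5\ell,6\ell]$. By \eqref{eq:j}, $h\ge h_0$, with equality exactly on $2\ell+\ell K$. Also by \eqref{eq:j}, the $k$th derivative of $J^0-h_0$ is $O(\ell^{3-k})$ on $[0,6\ell]$, for $k=0,1,2$. Hence $|h''|\le C\ell$. Here and below, $C$ does not depend on $\ell$.

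\medskip
\textbf{Step 3}: Construction of $\beta$.
\medskip

Let $\mathcal B$ be the set of continuous functions $\beta:[0,6\ell]\to[\ub,\ob]$ that equal $\beta_0$ on $[5\ell,6\ell]$. It is complete for the uniform norm, and we extend its elements by $\beta_0$. For $\beta\in\mathcal B$, let $z^\beta(r)$ be the uncontrolled solution with $z^\beta(6\ell)=z_*$. Let $\phi^\beta_r$ be the flow map from time $r$ to time $6\ell$ with $\alpha\equiv1$. For small $\ell$ and $z$ in a fixed small neighborhood of $z_*$,
\[
V^\beta(z,r)=6\ell+W(\phi^\beta_r(z)),\qquad 0\le r\le6\ell .
\]
Gronwall's inequality, applied to \eqref{eq:sir} and its variational equations, gives
\begin{gather*}
|z^\beta(r)-z_*|+\|\phi^\beta_r-\mathrm{id}\|_{C^3}\le C\ell,\\
|z^\beta(r)-z^{\tilde\beta}(r)|+\|\phi^\beta_r-\phi^{\tilde\beta}_r\|_{C^2}\le C\ell\,\|\beta-\tilde\beta\|_\infty .
\end{gather*}
Let $P^\beta(r)$ and $Q^\beta(r)$ be the values of $V^\beta_{ss}$ and $xV^\beta_i$ at $(z^\beta(r),r)$. By these estimates, they differ from $P_*$ and $Q_*$ by at most $C\ell$, and they are Lipschitz in $\beta$ with constant $C\ell$. Define
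\[
\mathcal F\beta:=\frac{P^\beta-h''}{Q^\beta}.
\]
By \eqref{eq:PQ}, for small $\ell$ we have
\[
\|\mathcal F\beta-\beta_0\|_\infty\le C\ell,\qquad
\|\mathcal F\beta-\mathcal F\tilde\beta\|_\infty\le C\ell\,\|\beta-\tilde\beta\|_\infty .
\]
On $[5\ell,6\ell]$ we have $h=J^0$, and so $\mathcal F\beta=\beta_0$ there by \eqref{eq:J}. Thus $\mathcal F$ is a contraction of $\mathcal B$ for small $\ell$. Let $\beta$ be its fixed point. If $\beta$ is $C^k$, then $P^\beta$ and $Q^\beta$ are $C^{k+1}$, and so is $\beta=\mathcal F\beta$. Hence $\beta\in C^\infty([0,\infty))$.

Let $(x_0,y_0):=z^\beta(\ell)$ and $J(r):=V^\beta(z^\beta(r),r)$. By \eqref{eq:J}, $J''=h''$ on $[0,6\ell]$. Since $J=h$ near $6\ell$, we have $J=h$ on $[0,6\ell]$. For later switching times, $J=J^0>h_0$. So the minimizers of $J$ are exactly the points of $2\ell+\ell K$. Together with Lemma \ref{lem:single}, this proves the first assertion.

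\medskip
\textbf{Step 4}: Infinitely many corners.
\medskip

Let $K=\{0\}$, and take $g(2)=0$ and $g(2+v)=e^{-1/v^2}(2+\sin v^{-3})$ for $v\ne0$. The zeros of $h'$ then accumulate at $2\ell$ from both sides. Hence no connected component of $\{h'>0\}$ has $2\ell$ in its closure.

Let $J(\xi,\sigma)$ be the hitting time for the datum $(x_0e^\xi,y_0,\ell,\one_\sigma)$. By \eqref{eq:J} and \eqref{eq:PQ}, for small $\ell$ and $|\xi|$,
\begin{equation}\label{eq:twist}
\partial_\xi\partial_\sigma J=P_*+O(\ell+|\xi|)<0,\qquad \ell\le\sigma\le6\ell .
\end{equation}
By Lemmas \ref{lem:basic} and \ref{lem:single}, the optimal switching times for $(x_0e^\xi,y_0,\ell)$ tend to $2\ell$ as $\xi\to0$. For small $\xi>0$, each of them therefore satisfies $\partial_\sigma J(\xi,\sigma)=0$. By \eqref{eq:twist}, it also satisfies $h'(\sigma)=\partial_\sigma J(0,\sigma)>0$.

Suppose that the optimal switching time were unique for all $\xi$ in some small interval $(0,\xi_1)$. By Lemma \ref{lem:basic}, it would be continuous in $\xi$. It would then stay in one component of $\{h'>0\}$ while tending to $2\ell$, which is impossible.

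So there is a sequence $\xi_n\downarrow0$ such that each $\xi_n$ has two optimal switching times $\sigma_n<\sigma_n'$. The functions $J(\cdot,\sigma_n)-\ell$ and $J(\cdot,\sigma_n')-\ell$ both touch $\xi\mapsto u(x_0e^\xi,y_0,\ell)$ from above at $\xi_n$. Their slopes differ by \eqref{eq:twist}. Thus $x_n=x_0e^{\xi_n}$ has the required property.
\end{proof}

\begin{rem}
Multiplying $x,y,\mu,\mu_0$ by a positive constant, and dividing $\beta,\ub,\ob$ by the same constant, changes neither $u$, nor $t^*$, nor \eqref{eq:small}. The examples can therefore be realized with any prescribed $\mu_0$, at the price of rescaling $\beta$.
\end{rem}

\subsection{The range of local semiconcavity}
We return to general rates and to the support functions $w$ of Subsection \ref{subsec:support}. Let the base point range over a compact subset of $\Omega\times(0,\infty)$, and restrict each $w$ to a small ball on which $\nu\ge\ug/4$. By \eqref{eq:apriori} and \eqref{eq:gradient}, the gradient of $T=t+w$ is uniformly bounded. Gronwall's inequality then shows that
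\begin{equation}\label{eq:lip}
T,\ S(T),\ p(t),\ q(t)\quad\text{are Lipschitz functions of }(x,y,t),
\end{equation}
with a constant that does not depend on the base point. The only other non-smooth quantities in \eqref{eq:gradient} are the values of the rates at $t$ and at $T$.

\begin{proof}[Proof of Theorem \ref{thm:semiconcave}]
(i) Suppose that the rates are locally Lipschitz. By \eqref{eq:gradient} and \eqref{eq:lip}, the gradients of the support functions have a common Lipschitz constant $C$, for base points in a given compact convex set. So, near each point of this set, the continuous function $u-\frac C2|\cdot|^2$ lies below an affine function that touches it at that point.

Such a function is concave. Otherwise, on some segment it would lie strictly below its chord at some point. After subtracting the chord and adding a small strictly concave quadratic, we would find an interior minimum. This is incompatible with an affine upper support at that point.

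For the second assertion, fix $t$ and use only the first two formulas in \eqref{eq:gradient}. Apart from the quantities in \eqref{eq:lip}, they involve only the values of the rates at $T$. Since $T\ge t+\og^{-1}\log(y/\mu)>T_0$, the same argument applies in $(x,y)$.

(ii) Let $\Omega_0:=\{(x,y)\in\Omega:\ob^2xy\,e^{\ob x}<\ug\}$. By Lemma \ref{lem:pmp}, $\alpha\equiv1$ is optimal at every point of $\Omega_0\times(0,\infty)$. There $u$ coincides locally with its support function. Hence it is $C^1$, it satisfies \eqref{eq:gradient} with $a=1$, and $u_i>0$.

Take $\delta<\og-\ug$ with $\delta^{1/\rho}<T_0$, and fix $(x,y)\in\Omega_0$. For $t$ near $r_0$, the rates are constant near $T>t+T_0$. So $u_s$ and $u_i$ are Lipschitz in $t$ there, and \eqref{eq:gradient} gives
\[
\partial_tu(x,y,r_0+\varepsilon)-\partial_tu(x,y,r_0)=u_i(x,y,r_0)\,\varepsilon^\rho+O(\varepsilon)\qquad\text{as }\varepsilon\downarrow0 .
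\]
Semiconcavity would bound the left side above by $C\varepsilon$, so it fails.

Now let $r_0>T_0$. For small $\delta$ and $t$, we have $y_2:=\mu\exp\int_t^{r_0}\gamma>\mu_0$. Choose $x$ so small that the segment $\{x\}\times[y_2e^{-\ob x},y_2]$ lies in $\Omega_0$. On this segment,
\[
\int_t^T\gamma=\log\frac y\mu+\int_t^T\beta S,\qquad 0\le\int_t^T\beta S\le\ob x .
\]
So $T\le r_0$ at its lower end and $T\ge r_0$ at its upper end. Choose $y$ on the segment with $T=r_0$.

Replacing $y$ by $y-\varepsilon$ decreases $T$ by $\varepsilon\,\partial_yu+o(\varepsilon)$, where $\partial_yu>0$. By \eqref{eq:lip} and the form of $\gamma$, this increases $\nu$ by $(\varepsilon\,\partial_yu)^\rho(1+o(1))$, while $q(t)>0$ changes by $O(\varepsilon)$. Since $\partial_yu=q(t)/(\nu y)$, there is $c>0$ such that
\[
\partial_yu(x,y,t)-\partial_yu(x,y-\varepsilon,t)\ge c\,\varepsilon^\rho
\]
for small $\varepsilon>0$. Thus $u(\cdot,\cdot,t)$ is not locally semiconcave.
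\end{proof}

\end{document}
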